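# Controlled Diffusion and the Exact Convergence Time of Policy Gradient for Stochastic Linear-Quadratic Control in Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the deterministic continuous-time regulator, the policy gradient flow can need a time proportional to the initial cost. We ask whether a controlled diffusion term changes this. Every stabilizable stochastic system has a rational exponent $\sigma\in[0,1]$ such that the worst-case time to descend from cost $r$ is of exact order $r^{2\sigma-1}$, $\log r$ or $1$, according as $\sigma$ is above, at or below $1/2$. Global gradient domination holds exactly when $\sigma\le 1/2$, and input-to-state stability of the flow exactly when $\sigma<1$. We characterize the deterministic value $\sigma=1$ by an invariant subspace condition. We also show that every rational power of $r$ between $0$ and $1$ occurs, and that a dense set of powers occurs with one input and one Brownian motion.

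**Keywords:** Stochastic linear-quadratic control, controlled diffusion, policy gradient method, gradient domination, input-to-state stability

## 1 Introduction

Policy gradient (PG) methods are widely used in reinforcement learning, and linear-quadratic control is the main model in which they can be analyzed exactly. Convergence from every stabilizing gain is well understood. Much less is known about the price of a poor initial gain.

We study this price for the stochastic linear-quadratic (SLQ) problem. Let $W_1,\dots,W_d$ be independent standard Brownian motions, independent of the square-integrable initial state $X(0)$. The system $[A,C;B,D]$ is
$$dX=(AX+Bu)\,dt+\sum_{i=1}^d(C_iX+D_iu)\,dW_i,\qquad X\in\mathbb R^n,\ u\in\mathbb R^m,$$
and the feedback $u=KX$ has cost
$$J(K)=E\int_0^\infty\big(X^\top QX+u^\top Ru\big)\,dt .$$
The Riccati theory of this problem goes back to Wonham (1968); see also Rami and Zhou (2000).

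For $d=1$, Zhang and Jia (2024) proved that the gradient flow of $J$ converges exponentially from every stabilizer $K_0$. The distinguishing feature of their model is the controlled diffusion $Du\,dW$. Yet their gradient domination constant, which has order $J(K_0)^3$, involves $C$ and $D$ only through $J(K_0)$. This suggests a question: *does controlled diffusion change the way convergence depends on the initial cost, and which dependences are possible?*

**Related work.** In discrete time, gradient domination holds with one constant on the whole set of stabilizers, both without multiplicative noise (Fazel et al., 2018) and with it (Gravell et al., 2019). For deterministic systems in continuous time it holds on sublevel sets (Fatkhullin and Polyak, 2021; Mohammadi et al., 2022). Watanabe and Zheng (2026) treat the two time models together, and Liu (2026) studies singular initial covariances.

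The closest results concern large costs in the deterministic continuous-time problem. Cui et al. (2024) proved that the gradient stays away from zero there, and deduced stability of the flow under small gradient errors. De Oliveira et al. (2025) showed that high gains rule out a global domination constant. Sontag (2025) arranges the possible gradient inequalities in a hierarchy, in which the deterministic regulator occupies a single level.

Subspace methods for systems with control-dependent noise have been applied to stabilizability (Willems and Willems, 1976) and to controllability (Lü and Wang, 2026). We also borrow the idea of comparing gradient trajectories with a curve on which the gradient is smallest (Kurdyka, 1998; Bolte et al., 2010).

**Contribution.** The largest gain of cost at most $r$ has norm of order $r^\sigma$, for a rational $\sigma\in[0,1]$ that depends only on the system. Theorems 3.1, 4.1 and 4.2 give the following classification.

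| Exponent | Best domination constant on $\{J\le r\}$ | Worst-case time from cost $r$ | Input-to-state stable |
|---|---|---|---|
| $\sigma=1$ | $\asymp r$ | $\asymp r$ | no |
| $1/2<\sigma<1$ | $\asymp r^{2\sigma-1}$ | $\asymp r^{2\sigma-1}$ | yes |
| $\sigma=1/2$ | bounded | $\asymp\log r$ | yes |
| $\sigma<1/2$ | bounded | bounded | yes |

The main work is to relate $\sigma$ to the coefficients.

- Theorem 3.2 gives a necessary and sufficient condition for $\sigma=1$. It holds whenever $B\neq0$ and the diffusion is uncontrolled, so the last three rows are effects of controlled diffusion.
- Theorem 3.3 gives a sharp bound on $\sigma$ in terms of $(B,D)$. For $d=1$, global gradient domination holds for all $(A,C)$ exactly when $B$ is a multiple of $D$.
- Theorem 3.4 realizes every rational $\sigma\in[1/2,1]$, and a dense set of these values with $m=d=1$.

We do not determine whether every rational value in $[1/2,1]$ occurs with $d=1$. Our convergence results concern the flow, not its discretizations.

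Section 2 formulates the problem. Section 3 studies the exponent, and Section 4 applies it to the flow. Section 5 computes the exponent for the numerical example of Zhang and Jia. The longer proofs are in the appendices.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The smallest eigenvalue is $\lambda_1(\cdot)$, the pseudoinverse of $Y$ is $Y^\dagger$, and $e_l$ is a coordinate vector. The relation $f\lesssim g$ means $f\le cg$ with $c$ depending only on the fixed data, and $f\asymp g$ means $f\lesssim g\lesssim f$. Finally, $f\sim g$ means $f/g\to1$.

## 2 Preliminaries and problem statement

### 2.1 Mean-square stabilizability

Put $A_K=A+BK$ and $C_{i,K}=C_i+D_iK$. Under $u=KX$, the matrix $E[XX^\top]$ evolves by the operator
$$\mathcal L_KY=A_KY+YA_K^\top+\sum_iC_{i,K}YC_{i,K}^\top .$$
Hence $e^{t\mathcal L_K}$ preserves positive semidefiniteness for every $K$ and $t\geq0$. We denote the adjoint operator by $\mathcal L_K^*$.

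**Definition 2.1.** A gain $K$ is a *stabilizer* if $e^{t\mathcal L_K}\to0$ as $t\to\infty$. The open set of stabilizers is denoted by $\mathcal K$.

**Definition 2.2.** A subspace is *$K$-invariant* if it is invariant under $A_K$ and every $C_{i,K}$.

We use the standard Lyapunov criterion (Rami and Zhou, 2000; Damm, 2004).

**Theorem 2.1.** *The following are equivalent: $K\in\mathcal K$; $\mathcal L_KY\prec0$ for some $Y\succ0$; $\mathcal L_K^*P\prec0$ for some $P\succ0$. In that case $-\mathcal L_K^{-1}$ and its adjoint preserve positive semidefiniteness and positive definiteness.*

### 2.2 Problem statement

We assume throughout that $\mathcal K\ne\emptyset$ and that $Q$, $R$ and $\Sigma_0=E[X(0)X(0)^\top]$ are positive definite. For $K\in\mathcal K$, define $Y_K$ and $P_K$ by
$$\mathcal L_KY_K+\Sigma_0=0,\qquad \mathcal L_K^*P_K+Q+K^\top RK=0. \tag{2.1}$$
Then
$$J(K)=\operatorname{Tr}(P_K\Sigma_0)=\operatorname{Tr}\big((Q+K^\top RK)Y_K\big), \tag{2.2}$$
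so $J$ is a rational function on the semialgebraic set $\mathcal K$. Let $J^*$ be its minimum, which exists by Lemma 3.1 below. The gradient flow is
$$\dot K_t=-\nabla J(K_t),\qquad K_0\in\mathcal K. \tag{2.3}$$

Put $r_0=J^*+1$. We seek the behavior, as $r\to\infty$, of
$$\mu(r)=\sup_{J^*<J(K)\le r}\frac{J(K)-J^*}{\|\nabla J(K)\|_F^2},\qquad T(r)=\sup_{J(K_0)\le r}\ \inf\{t\ge0:J(K_t)\le r_0\}.$$
Thus $\mu(r)$ is the best gradient domination constant on $\{J\le r\}$. We say that gradient domination is *global* if $\mu$ is bounded. After time $T(r)$, the gap $J(K_t)-J^*$ is at most $1$ and decays exponentially at rate at least $1/\mu(r_0)$. So $T(r)$ measures the delay caused by the initial gain.

## 3 The properties of feasible set and function

The flow is slow when large gains are cheap, because it must then travel far while losing little cost. We first measure how cheap a large gain can be.

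### 3.1 The properties of sublevel sets

**Lemma 3.1.** *Let $K\in\mathcal K$, and let $y$ be a unit eigenvector of $Y_K$ for $\lambda=\lambda_1(Y_K)$. Then*
$$\frac{\lambda_1(\Sigma_0)}{\lambda}\le-2y^\top A_Ky-\sum_i(y^\top C_{i,K}y)^2, \tag{3.1}$$
$$\lambda\gtrsim(1+\|K\|_F)^{-1},\qquad J(K)\gtrsim\lambda\|K\|_F^2. \tag{3.2}$$
*The sublevel sets of $J$ are compact.*

*Proof.* Take the quadratic form of the first equation in (2.1) at $y$, and use $Y_K\succeq\lambda yy^\top$. This gives (3.1) and hence the first bound in (3.2). The second follows from (2.2).

By (3.2), sublevel sets are bounded. If $K_l\to K$ within a sublevel set, the matrices $Y_{K_l}$ are bounded and uniformly positive definite. A limit point $Y\succ0$ satisfies $\mathcal L_KY=-\Sigma_0$. Thus $K\in\mathcal K$, and $K$ lies in the sublevel set by continuity. ∎

**Lemma 3.2.** *Let $\rho(r)=\max\{\|K\|_F:J(K)\le r\}$. There are $a,\delta>0$ and a rational $\sigma\in[0,1]$ such that*
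$$\rho(r)=ar^\sigma\big(1+O(r^{-\delta})\big). \tag{3.3}$$
*The number $\sigma$ does not depend on $Q,R,\Sigma_0$, and $\sigma=0$ exactly when $\mathcal K$ is bounded.*

*Proof.* The function $\rho$ is semialgebraic, nondecreasing and eventually positive, and $\rho(r)\lesssim r$ by (3.2). Lemma A.1 gives (3.3), from which the last assertion is immediate. By Theorem 2.1 and (2.2), changing $Q,R,\Sigma_0$ multiplies $J$ by a function lying between two positive constants. This does not change $\sigma$. ∎

We call $\sigma$ the *gain exponent* of the system.

### 3.2 Gradient domination property

We recall the computation of Zhang and Jia (2024, Lemma 3.3 and Appendix C.2), summed over the Brownian motions. With $M=RK+B^\top P_K+\sum_iD_i^\top P_KC_{i,K}$, one has $\nabla J(K)=2MY_K$. If $K^*$ is optimal and $\Delta=K-K^*$, then
$$-\mathcal L_{K^*}^*(P_K-P_{K^*})=M^\top\Delta+\Delta^\top M-\Delta^\top\Big(R+\sum_iD_i^\top P_KD_i\Big)\Delta\preceq\frac{M^\top M}{\lambda_1(R)}.$$
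Pairing with $Y_{K^*}$ gives
$$J(K)-J^*\le\frac{\|Y_{K^*}\|}{4\lambda_1(R)\lambda_1(Y_K)^2}\,\|\nabla J(K)\|_F^2. \tag{3.4}$$
So $\mu(r)$ is finite. Every solution of (2.3) exists for all $t\geq 0$, and its cost tends to $J^*$.

The function $J$ is unbounded, since otherwise $\mathcal K$ would be both compact and open. It therefore takes every value $r>J^*$, and we may define
$$w(r)=\max\big\{\|\nabla J(K)\|_F^{-1}:J(K)=r\big\}.$$

**Theorem 3.1.** *If $\sigma=0$, then $w(r)=o(1/r)$. If $\sigma>0$, then, after decreasing $\delta$,*
$$w(r)=a\sigma r^{\sigma-1}\big(1+O(r^{-\delta})\big). \tag{3.5}$$
*Gradient domination is global if and only if $\sigma\le1/2$. If $\sigma>1/2$, then $\mu(r)\sim a^2\sigma^2r^{2\sigma-1}$.*

*Proof.* By Lemma A.1, choose a semialgebraic curve $K(r)$ that attains $w(r)$. Differentiating $J(K(r))=r$ for large $r$ gives $w(r)\le\|K'(r)\|_F$. Since $\|K(r)\|_F\le\rho(r)$, the series of $K(r)$ is $K_\infty r^\sigma$ plus lower powers, with $0\le\|K_\infty\|_F\le a$. Termwise differentiation yields
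$$w(r)\le\|K'(r)\|_F\le(a\sigma+o(1))\,r^{\sigma-1}. \tag{3.6}$$

For the reverse bound, start the flow at a gain attaining $\rho(r)$. Its cost is exactly $r$, because $\{J<r\}$ is open. Let $z(s)\le w(s)$ be the value of $\|\nabla J\|_F^{-1}$ when this trajectory has cost $s$. The length of the trajectory between the levels $r$ and $r_0$ is $\int_{r_0}^rz$. Hence
$$\rho(r)-\rho(r_0)\le\int_{r_0}^rz(s)\,ds\le\int_{r_0}^rw(s)\,ds. \tag{3.7}$$

Let $\sigma>0$. By Lemma A.1 and (3.6), $w(r)$ equals $br^{\sigma-1}$ plus lower powers, with $0\le b\le a\sigma$. Then (3.7) forces $b=a\sigma$, which proves (3.5).

The remaining claims follow from $\mu(r)=\sup_{J^*<s\le r}(s-J^*)w(s)^2$, since (3.4) controls every bounded range of $s$. ∎

### 3.3 Hidden noiseless inputs

**Definition 3.1.** A vector $u\in\mathbb R^m$ is a *hidden noiseless input* if there are a stabilizer $F$ and an $F$-invariant subspace $V$ such that
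$$D_1u,\dots,D_du\in V,\qquad Bu\notin V .$$

Such an input moves the quotient $\mathbb R^n/V$ without adding noise to it. All the noise it creates is absorbed by the stable subsystem on $V$.

**Theorem 3.2.** *The gain exponent equals $1$ if and only if the system has a hidden noiseless input.*

The proof is in Appendix B.

*Remark.* If $B\ne0$ and all $D_i=0$, we may take $V=\{0\}$. This recovers the deterministic obstruction of de Oliveira et al. (2025) and extends it to any state-dependent noise. Injectivity of $D$ does not remove the obstruction. For
$$dx_1=u\,dt,\qquad dx_2=-x_2\,dt+u\,dW,$$
the choice $F=(-1,0)$, $V=\mathbb Re_2$ gives $\sigma=1$.

### 3.4 The values of the gain exponent

An input may also be nearly noiseless. Put
$$\varepsilon(u,v)=\Big(\sum_i(v^\top D_iu)^2\Big)^{1/2}.$$
Let $\theta^*$ be the supremum of the $\theta\in[0,1]$ for which
$$|v^\top Bu|\lesssim\varepsilon(u,v)^\theta\quad\text{for all unit vectors }u,v, \tag{3.8}$$
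with the convention $0^0=1$. This number depends only on $(B,D)$.

**Theorem 3.3.** *Every stabilizable system satisfies $\sigma\le1-\theta^*/2$. If $\theta^*<1$, equality holds for $A=-I$ and $C_1=\dots=C_d=0$.*

*Proof.* Suppose (3.8) holds and $s=\|K\|_F\ge1$. With $y,\lambda$ as in Lemma 3.1, put $\varepsilon=\varepsilon(Ky,y)$. By homogeneity, $|y^\top BKy|\lesssim s^{1-\theta}\varepsilon^\theta$. Also
$$\sum_i(y^\top C_{i,K}y)^2\ge\tfrac12\varepsilon^2-\sum_i\|C_i\|^2.$$
Thus (3.1) and Young's inequality give
$$\frac{\lambda_1(\Sigma_0)}\lambda\le c+cs^{1-\theta}\varepsilon^\theta-\tfrac12\varepsilon^2\lesssim s^{2(1-\theta)/(2-\theta)}.$$
By (3.2), $J(K)\gtrsim s^{2/(2-\theta)}$. Hence $\sigma\le1-\theta/2$, and the first claim follows.

Now let $A=-I$, $C_i=0$ and $\theta^*<\theta<1$. If some pair satisfies $\varepsilon(u,v)=0\ne v^\top Bu$, then Theorem 3.2 with $F=0$ and $V=v^\perp$ gives $\sigma=1$, and we are done. Otherwise there is a sequence of unit pairs with
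$$0<\varepsilon=\varepsilon(u,v)\to0,\qquad b=v^\top Bu\ge\varepsilon^\theta.$$
For $K=-b\varepsilon^{-2}uv^\top$, direct computation gives
$$\mathcal L_K^*(vv^\top)=-(2+b^2\varepsilon^{-2})\,vv^\top\preceq-\varepsilon^2K^\top K.$$
Lemma A.4, with $F=0$ and $P=\varepsilon^{-2}vv^\top$, shows that $K\in\mathcal K$ and $J(K)\lesssim\varepsilon^{-2}$. Since $\|K\|_F\ge\varepsilon^{\theta-2}$, we obtain $\sigma\ge1-\theta/2$. Let $\theta\downarrow\theta^*$. ∎

**Corollary 3.1.** *Let $d=1$. Gradient domination is global for every $(A,C)$ that makes the system stabilizable if and only if $B=\beta D$ for some $\beta\in\mathbb R$.*

*Proof.* If $B=\beta D$, then $\theta^*=1$, so $\sigma\le1/2$. Conversely, global domination for $A=-I$, $C=0$ requires $\theta^*>0$. Then $v^\top Du=0$ implies $v^\top Bu=0$, so $Bu\in\mathbb RDu$ for every $u$. The linear map $Du\mapsto Bu$ is therefore well defined on $\operatorname{im}D$, and every nonzero vector is an eigenvector of it. Such a map is a scalar. ∎

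For general $d$, an efficient test is unlikely to exist. The reduction below is of the kind used for bilinear systems by Hillar and Lim (2013).

**Corollary 3.2.** *For stabilizable systems with integer coefficients, with $n,m,d$ part of the input, it is NP-hard to distinguish $\sigma=1$ from $\sigma\le1/2$.*

*Proof.* Given integers $a_1,\dots,a_N$, it is NP-complete to decide whether $\sum_l\pm a_l=0$ for some choice of signs (Karp, 1972). Take $m=n=N+1$, with coordinates numbered from $0$, and set $A=-I$, $B=I$, $C_i=0$. Let the forms $v^\top D_iu$ be
$$v_lu_q-v_qu_l\ \ (l<q),\qquad v_lu_l-v_0u_0\ \ (l\ge1),\qquad v_0\sum_{l\ge1}a_lu_l .$$
Unit vectors annihilate all these forms exactly when $v=\pm u$, $u_l=\pm u_0$ for each $l$, and $\sum_l a_lu_l=0$. If such vectors exist, then $v^\top Bu=\pm1$, so $\theta^*=0$. Otherwise $\varepsilon$ is bounded below on unit pairs, so $\theta^*=1$. Apply Theorem 3.3. ∎

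**Theorem 3.4.** *Every rational number in $[1/2,1]$ is a gain exponent. More precisely:*

*a. Let $1\le p<n$, $m=2$, $d=n$, $A=-I$ and $C_i=0$. With the convention $v_{n+1}=0$, define $B$ and $D_i$ by*
$$v^\top Bu=v_{p+1}u_1,\qquad v^\top D_iu=v_{i+1}u_1-v_iu_2\quad(1\le i\le n).$$
*Then $\sigma=1-\dfrac p{2n}$.*

*b. Let $2\le j\le n\le2j-2$ and $m=d=1$. The system*
$$dx_1=u\,dt+x_1\,dW,\qquad dx_j=x_{j-1}\,dt+u\,dW,\qquad dx_l=x_{l-1}\,dt\quad(l\ne1,j)$$
*is stabilizable and has $\sigma=\dfrac{2j-3}{2n-2}$. These values are dense in $[1/2,1]$.*

Parts a and b are proved in Appendix C. Part a supplies the rationals in $(1/2,1)$, part b with $n=j=2$ supplies $1/2$, and Theorem 3.2 supplies $1$.

## 4 Gradient methods and convergence analysis

We first determine the worst-case time of the exact flow.

**Theorem 4.1.** *As $r\to\infty$, the following hold.*

*a. If $\sigma>1/2$, then $T(r)\sim\dfrac{a^2\sigma^2}{2\sigma-1}\,r^{2\sigma-1}$.*

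*b. If $\sigma=1/2$, then $T(r)\asymp\log r$.*

*c. If $\sigma<1/2$, then $T_\infty=\sup_rT(r)$ is finite, and every $K_0\in\mathcal K$ satisfies*
$$J(K_t)-J^*\le e^{-(t-T_\infty)/\mu(r_0)}\qquad(t\ge T_\infty).$$

*Proof.* Since $\frac d{dt}J(K_t)=-\|\nabla J(K_t)\|_F^2$, we have $T(r)\le\int_{r_0}^rw^2$. Theorem 3.1 now gives part c and the upper bounds in parts a and b.

For the lower bounds, we show that a single trajectory is slow across many levels. Take $\delta\in(0,\sigma)$ for which (3.3) and (3.5) hold, and use the trajectory from (3.7). Its travel time is $\int_{r_0}^rz^2$. Both ends of (3.7) equal $ar^\sigma+O(r^{\sigma-\delta})$, so
$$\int_{r_0}^r(w-z)=O(r^{\sigma-\delta}).$$
On $[r^{1-\delta},r]$ we have $w=O(r^{(1-\delta)(\sigma-1)})$. Since $0\le w^2-z^2\le2w(w-z)$, it follows that
$$T(r)\ge\int_{r^{1-\delta}}^rz^2\ge\int_{r^{1-\delta}}^rw^2-O\big(r^{2\sigma-1-\delta\sigma}\big).$$
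By (3.5), the last integral is asymptotic to the expression in part a if $\sigma>1/2$. It is asymptotic to $\frac14a^2\delta\log r$ if $\sigma=1/2$. ∎

*Remark.* By Theorem 3.4, the powers $\gamma$ for which some SLQ problem has $T(r)\asymp r^\gamma$ are exactly the rationals in $[0,1]$, with $\gamma=0$ supplied by Section 5. The same holds for $\mu(r)$. For instance, the three-state system in Theorem 3.4b has $T(r)\asymp\sqrt r$.

Next consider a measurable, bounded error in the gradient:
$$\dot K_t=-\nabla J(K_t)+e(t). \tag{4.1}$$
Put $\ell(t)=J(K_t)-J^*$ and $\|e\|_\infty=\sup_t\|e(t)\|_F$. As in Sontag (2025), the flow is *input-to-state stable* if all solutions of (4.1) remain in $\mathcal K$ for all time and satisfy
$$\ell(t)\le\max\{\beta(\ell(0),t),\ \chi(\|e\|_\infty)\}.$$
Here $\chi$ and $\beta(\cdot,t)$ are continuous, increasing and zero at zero, and $\beta(s,t)\downarrow0$ as $t\to\infty$.

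**Theorem 4.2.** *The flow is input-to-state stable if and only if the system has no hidden noiseless input.*

*Proof.* By Theorem 3.2, the condition means $\sigma<1$. In that case (3.4) and Theorem 3.1 give
$$\|\nabla J\|_F\ge\phi(\ell):=c\min\{\ell^{1/2},\ell^{1-\sigma}\}$$
for some $c>0$, and $\phi$ is increasing and unbounded. The usual comparison argument then applies. Whenever $\phi(\ell)\ge2\|e\|_\infty$, we have $\dot\ell\le-\phi(\ell)^2/2$. So the required estimate holds with $\chi(s)=\phi^{-1}(2s)$ and with $\beta$ the flow of $\dot\beta=-\phi(\beta)^2/2$. Compactness of sublevel sets gives existence for all time.

If $\sigma=1$, take the curve $K(r)$ from the proof of Theorem 3.1. By (3.5) and (3.6), both $\nabla J(K(r))$ and $K'(r)$ are bounded on some interval $[r_1,\infty)$. Hence $K_t=K(r_1+t)$ solves (4.1) with a bounded error, while $J(K_t)=r_1+t\to\infty$. ∎

## 5 Example

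Zhang and Jia (2024) simulate the system
$$A=\begin{bmatrix}0.3&0.7\\-0.9&0.5\end{bmatrix},\quad B=\begin{bmatrix}0.2\\0\end{bmatrix},\quad C=\begin{bmatrix}0.05&0.03\\0.05&0.02\end{bmatrix},\quad D=\begin{bmatrix}0.05\\0.06\end{bmatrix}.$$
We show that it has $\sigma=0$, so its flow converges uniformly over all stabilizers. We also show that replacing either $C$ or $D$ by zero gives $\sigma=1$. All three systems are stabilized by $K=(-6,3)$, as Theorem 2.1 shows with
$$P=\begin{bmatrix}1&-0.7\\-0.7&1.3\end{bmatrix}.$$

For $D=0$, the remark after Theorem 3.2 applies. For $C=0$, let $x=(5/6,1)^\top$, which is parallel to $D$, and choose $F$ with $Fx=-139/24$. Then $A_Fx=-0.25x$ and $DFx=-0.3475x$. Since $-0.5+0.3475^2<0$, the closed loop is mean-square stable on $V=\mathbb Rx$. As $B\notin V$, Lemma A.3 and Theorem 3.2 give $\sigma=1$.

For the original system, suppose that $\|K\|_F\to\infty$ along a sequence in $\mathcal K$. In the notation of Appendix A, a subsequence of $Z_K/\operatorname{Tr}Z_K$ converges to some $Z\succeq0$ with trace $1$ and $\mathcal A(Z)=0$. Lemma A.2 gives
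$$\mathcal L_FY+NDD^\top=0,\qquad N\ge0.$$
The block $Y$ is singular, since otherwise the gains would converge to $LY^{-1}$. It is nonzero, since otherwise $N=1$ and $D=0$. So $\operatorname{im}Y$ is an $F$-invariant line $\mathbb Rx$.

If $N>0$, this line contains $D$, and hence also $CD=(0.0043,0.0037)^\top$, which is impossible. Thus $N=0$ and $\mathcal L_F(xx^\top)=0$. It follows that, for some real $g$,
$$(C+DF)x=-gx,\qquad A_Fx=-\tfrac12g^2x.$$
The second row of the drift equation excludes $x_2=0$, so write $x=(z,1)^\top$. Eliminating $Fx$ gives
$$z=\tfrac59(1+g^2),\qquad g=0.19+(0.04+0.15g^2)z,\qquad g(5-6z)=0.05z+0.08 .$$
The first two equations give $z>0$ and $g>0.19$. The third then gives $z<5/6$, so $g^2<1/2$. The second now gives $g<0.3$, so $z<0.61$. In the third equation the left side therefore exceeds $0.25$, while the right side is below $0.12$. This contradiction shows that $\mathcal K$ is bounded.

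## Appendix A Some helpful lemmas

The first lemma is standard (Bochnak et al., 1998; van den Dries and Miller, 1996).

**Lemma A.1.** *Sets defined from polynomial inequalities by Boolean operations and real quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For large $r$, a semialgebraic function of $r$ is a convergent series in decreasing integer powers of $r^{1/q}$, for some integer $q\ge1$. This series may be differentiated termwise.*

For a symmetric matrix $Z=\begin{bmatrix}Y&L^\top\\L&U\end{bmatrix}$ of order $n+m$, define
$$\mathcal A(Z)=AY+YA^\top+BL+L^\top B^\top+\sum_i[C_i\ D_i]\,Z\,[C_i\ D_i]^\top .$$
For $K\in\mathcal K$, put
$$Z_K=\begin{bmatrix}I\\K\end{bmatrix}Y_K\begin{bmatrix}I\\K\end{bmatrix}^\top.$$
Then $\mathcal A(Z_K)=-\Sigma_0$ and $\operatorname{Tr}Z_K\asymp J(K)$.

The next argument is familiar from the theory of linear matrix inequalities. Lü and Wang (2026, Lemma 10) use a dual version.

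**Lemma A.2.** *a. If $Z\succeq0$, put $F=LY^\dagger$ and $N=U-FYF^\top$. Then $N\succeq0$ and $\mathcal A(Z)=\mathcal L_FY+\sum_iD_iND_i^\top$.*

*b. If $G,N\succeq0$ and $\mathcal L_FG+\sum_iD_iND_i^\top=0$, then $\operatorname{im}G$ is $F$-invariant and contains $D_i(\operatorname{im}N)$ for every $i$.*

*Proof.* a. Positivity of $Z$ gives $\ker Y\subseteq\ker L$, so $L=FY$. Hence $N=[-F\ \ I]\,Z\,[-F\ \ I]^\top\succeq0$. The identity follows by substitution.

b. Let $x\in\ker G$. The quadratic form of the equation at $x$ is
$$\sum_i|G^{1/2}C_{i,F}^\top x|^2+\sum_i|N^{1/2}D_i^\top x|^2=0.$$
Thus $GC_{i,F}^\top x=0$ and $ND_i^\top x=0$. Applying the equation to $x$ now gives $GA_F^\top x=0$. Take orthogonal complements. ∎

Let $V\ne\mathbb R^n$ be $F$-invariant, and let $\Pi$ be a matrix of full row rank with kernel $V$. The *quotient system* is defined by
$$\bar A\Pi=\Pi A_F,\qquad \bar C_i\Pi=\Pi C_{i,F},\qquad \bar B=\Pi B,\qquad \bar D_i=\Pi D_i .$$

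**Lemma A.3.** *If the closed loop of $F$ restricted to $V$ is mean-square stable, then $V$ is $F'$-invariant for some $F'\in\mathcal K$.*

*Proof.* Take any $K\in\mathcal K$, and put $S=\begin{bmatrix}\Pi\\K-F\end{bmatrix}$. Then $[\bar A\ \bar B]S=\Pi A_K$ and $[\bar C_i\ \bar D_i]S=\Pi C_{i,K}$. For the quotient system this gives
$$\bar{\mathcal A}(SY_KS^\top)=-\Pi\Sigma_0\Pi^\top\prec0.$$
The upper left block of $SY_KS^\top$ is positive definite. By Lemma A.2a and Theorem 2.1, the quotient has a stabilizer $H$.

Put $F'=F+H\Pi$, which agrees with $F$ on $V$. In a basis adapted to $V$, the closed-loop matrices of $F'$ are block triangular, and both diagonal subsystems are mean-square stable. Their direct sum satisfies a strict Lyapunov inequality. Rescaling the basis of $V$ makes the off-diagonal blocks arbitrarily small, so the inequality persists. Hence $F'\in\mathcal K$. ∎

**Lemma A.4.** *Fix $F\in\mathcal K$. If $P\succeq0$ and $\mathcal L_{F+\Delta}^*P\preceq-\Delta^\top\Delta$, then $F+\Delta\in\mathcal K$ and $J(F+\Delta)\lesssim1+\|P\|$, uniformly in $\Delta$ and $P$.*

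*Proof.* Let $P_0\succ0$ solve $\mathcal L_F^*P_0=-2I$. By Young's inequality, there is $c_0>0$ with $\mathcal L_{F+\Delta}^*P_0\preceq-I+c_0\Delta^\top\Delta$ for all $\Delta$. Then $P_1=P_0+(c_0+1)P$ satisfies
$$\mathcal L_{F+\Delta}^*P_1\preceq-(I+\Delta^\top\Delta),$$
so $F+\Delta\in\mathcal K$. Moreover $Q+(F+\Delta)^\top R(F+\Delta)\preceq c_1(I+\Delta^\top\Delta)$ for a constant $c_1$. Theorem 2.1 gives $P_{F+\Delta}\preceq c_1P_1$. ∎

## Appendix B Characterization of the exponent one

We prove Theorem 3.2.

*Sufficiency.* Let $u,F,V$ be as in Definition 3.1, with $|u|=1$. The uncontrolled quotient system is mean-square stable, because its solutions are the projections $\Pi X$ of closed-loop solutions. Let $\bar P\succ0$ be a Lyapunov matrix for it, and put $P=\Pi^\top\bar P\Pi$. Then
$$\mathcal L_F^*P\preceq0,\qquad PD_iu=0,\qquad v:=PBu\ne0.$$
For $\Delta=-suv^\top$ with $s>0$, it follows that
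$$\mathcal L_{F+\Delta}^*P=\mathcal L_F^*P-2svv^\top\preceq-\tfrac2s\Delta^\top\Delta .$$
Lemma A.4, applied to $sP/2$, gives $F+\Delta\in\mathcal K$ and $J(F+\Delta)\lesssim1+s$. Since $\|F+\Delta\|_F\sim s|v|$, we have $\sigma=1$.

*Necessity.* Suppose $\sigma=1$. Take a sequence in $\mathcal K$ with $s=\|K\|_F\to\infty$ and $J(K)\lesssim s$. Let $\lambda,y$ be as in Lemma 3.1. The two bounds in (3.2) give $\lambda\asymp1/s$. Along a subsequence,
$$y\to v,\qquad\lambda Ky\to u,\qquad \frac{Z_K}s\to Z=\begin{bmatrix}Y&L^\top\\L&U\end{bmatrix}.$$
We will show that $u$ is a hidden noiseless input.

Multiplying (3.1) by $\lambda$ and discarding the squares gives
$$\lambda_1(\Sigma_0)\le-2\lambda y^\top Ay-2y^\top B(\lambda Ky).$$
Also $Y_Ky/s=\lambda y/s\to0$. Therefore
$$v^\top Bu<0,\qquad Yv=0. \tag{B.1}$$

Since $Y_K\succeq\lambda yy^\top$, we have
$$\frac{Z_K}s\succeq\frac1{\lambda s}\begin{bmatrix}\lambda y\\\lambda Ky\end{bmatrix}\begin{bmatrix}\lambda y\\\lambda Ky\end{bmatrix}^\top .$$
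Hence $Z-\operatorname{diag}(0,cuu^\top)\succeq0$ for some $c>0$. Apply Lemma A.2a to this matrix and to $Z$, which have the same $F$. As $\mathcal A(Z)=0$, we obtain
$$N\succeq cuu^\top,\qquad\mathcal L_FY=-\Lambda,\qquad\text{where }\Lambda=\sum_iD_iND_i^\top .$$
In particular, $u\in\operatorname{im}N$.

The closed loop need not be stable on $\operatorname{im}Y$, so we pass to the part excited by $\Lambda$. For all $t\geq0$,
$$\int_0^te^{\tau\mathcal L_F}\Lambda\,d\tau=Y-e^{t\mathcal L_F}Y\preceq Y .$$
Thus $G=\int_0^\infty e^{\tau\mathcal L_F}\Lambda\,d\tau$ exists, and $0\preceq G\preceq Y$. Moreover
$$e^{t\mathcal L_F}G=\int_t^\infty e^{\tau\mathcal L_F}\Lambda\,d\tau\longrightarrow0\qquad(t\to\infty). \tag{B.2}$$
Differentiating the identity in (B.2) at $t=0$ gives $\mathcal L_FG=-\Lambda$.

Let $V=\operatorname{im}G$. By Lemma A.2b, $V$ is $F$-invariant and contains every $D_iu$. By (B.1) and $G\preceq Y$, we have $V\subseteq v^\perp$, so $Bu\notin V$.

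For $x\in V$, the matrix $xx^\top$ is dominated by a multiple of $G$. Hence (B.2) shows that the closed loop restricted to $V$ is mean-square stable. Lemma A.3 replaces $F$ by a stabilizer for which $V$ remains invariant. ∎

## Appendix C Realization of the exponents

### C.1 Two inputs

We prove Theorem 3.4a. By Theorem 3.3, it suffices to show that $\theta^*=p/n$.

Normalize $u=(1,t)$ and $v=(1,t,\dots,t^{n-1})$, and let $t\downarrow0$. Then $v^\top Bu\asymp t^p$ and $\varepsilon(u,v)\asymp t^n$. Hence $\theta^*\le p/n$.

Conversely, let $u,v$ be unit vectors and put $\varepsilon=\varepsilon(u,v)$. If $|u_2|\ge|u_1|$, then $|v_i|\le|v_{i+1}|+\sqrt2\,\varepsilon$ for each $i$. Since $v_{n+1}=0$, this gives $\varepsilon\gtrsim1$, and (3.8) is immediate.

If $|u_1|>|u_2|$, put $t=u_2/u_1$. Induction gives $v_{i+1}=t^iv_1+O(\varepsilon)$ for $i\le n$. In particular, $|t^nv_1|\lesssim\varepsilon$. As $|v_1|\le1$,
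$$|v^\top Bu|\le|v_{p+1}|\lesssim|t^nv_1|^{p/n}+\varepsilon\lesssim\varepsilon^{p/n}.$$
Thus (3.8) holds with $\theta=p/n$. ∎

### C.2 One input and one Brownian motion

We prove Theorem 3.4b. By Lemma 3.2, we may take $Q=\Sigma_0=I$ and $R=1$. Put
$$\tau=\frac{2j-3}{2n-2}\in[1/2,1),\qquad K=-(k_1,\dots,k_n).$$
Then $\operatorname{Tr}A_K=-k_1$, and the closed-loop diffusion matrix is $C_K=e_1e_1^\top+e_jK$.

**Upper bound on $\sigma$.** Let $K\in\mathcal K$, $s=\|K\|_F$, $Y=Y_K$ and $U=KYK^\top$, so that $J(K)=\operatorname{Tr}Y+U$.

The entries $(l,l+1)$ and $(j,j)$ of the equation $\mathcal L_KY+I=0$ read
$$Y_{ll}+Y_{l-1,l+1}=0\quad(2\le l<n),\qquad2Y_{j-1,j}+U+1=0 .$$
Since $Y\succ0$, they imply
$$Y_{ll}^2\le Y_{l-1,l-1}Y_{l+1,l+1},\qquad U^2\le4Y_{j-1,j-1}Y_{jj}.$$
So $l\mapsto\log Y_{ll}$ is convex. Bounding its values at $j-1$ and $j$ by interpolation between $1$ and $n$ gives
$$U\le2\,Y_{11}^{1-\tau}\,Y_{nn}^\tau. \tag{C.1}$$

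Next multiply $\mathcal L_KY+I=0$ by $Y^{-1}$ and take the trace:
$$\operatorname{Tr}Y^{-1}+\|Y^{-1/2}C_KY^{1/2}\|_F^2=2k_1. \tag{C.2}$$
Thus $k_1>0$, and Cauchy–Schwarz gives $(1-k_j)^2=(\operatorname{Tr}C_K)^2\le2nk_1$.

A positive semidefinite matrix is bounded by its trace times $I$. So (C.2) also gives $I+C_KYC_K^\top\preceq2k_1Y$. Take the quadratic form at $K^\top$, using $KC_K=-k_1e_1^\top-k_jK$:
$$s^2+\big|Y^{1/2}(k_1e_1+k_jK^\top)\big|^2\le2k_1U .$$
Consequently,
$$U\ge\frac{s^2}{2k_1},\qquad k_1\sqrt{Y_{11}}\le\big(\sqrt{2k_1}+|k_j|\big)\sqrt U. \tag{C.3}$$

If $k_1\le1$, then (C.3) gives $s\lesssim J(K)^{1/2}\lesssim J(K)^\tau$. If $k_1>1$, then $|k_j|\lesssim\sqrt{k_1}$, so (C.3) gives $Y_{11}\lesssim U/k_1$. Substituting this into (C.1), and using $Y_{nn}\le J(K)$, we find
$$J(K)^\tau\gtrsim U^\tau k_1^{1-\tau}\gtrsim s^{2\tau}k_1^{1-2\tau}\ge s .$$
The last step uses $k_1\le s$ and $\tau\ge1/2$. Hence $\|K\|_F\lesssim J(K)^\tau$ on $\mathcal K$.

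**Stabilizability and lower bound on $\sigma$.** We place one fast pole and $n-1$ slow poles. For $0<\omega\le1\le\kappa$, choose $K$ by
$$f(\zeta)=\sum_{i=0}^nk_i\zeta^{n-i}=(\zeta+\kappa)(\zeta+\omega)^{n-1},\qquad k_0=1 .$$
This is the characteristic polynomial of $A_K$, and $k_i\asymp\kappa\omega^{i-1}$ for $i\ge1$.

For $1\le l,q\le n$, put
$$h_{lq}(t)=e_l^\top e^{tA_K}e_q,\qquad h_{0q}(t)=Ke^{tA_K}e_q.$$
Their Laplace transforms satisfy $\zeta\hat h_{lq}=\hat h_{l-1,q}+\mathbf 1_{l=q}$ for $l\geq1$, and $\sum_{l=0}^nk_l\hat h_{lq}=0$. Solving these equations gives
$$\hat h_{lq}(\zeta)=\frac{\zeta^{q-l-1}}{f(\zeta)}\times\begin{cases}-\sum_{i\ge q}k_i\zeta^{n-i},&l<q,\\[2pt]\ \ \sum_{i<q}k_i\zeta^{n-i},&l\ge q.\end{cases}$$
On the imaginary axis, with $\nu=|\zeta|$, we have $|f|\asymp(\nu+\kappa)(\nu+\omega)^{n-1}$. Hence
$$|\hat h_{lq}|\lesssim\begin{cases}\omega^{q-1}(\nu+\omega)^{-l}\,\kappa/(\nu+\kappa),&0\le l<q,\\(\nu+\omega)^{q-l-1},&2\le q\le l,\\\omega^{1-l}/(\nu+\kappa),&q=1\le l.\end{cases}$$
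Plancherel's theorem now gives, for $l\ge1$,
$$\int_0^\infty h_{0q}^2\lesssim\kappa\omega^{2q-2},\qquad\int_0^\infty h_{l1}^2\lesssim\frac{\omega^{2-2l}}\kappa,\qquad\int_0^\infty h_{lq}^2\lesssim\omega^{2q-2l-1}\ \ (q\ge2). \tag{C.4}$$
The implied constants depend only on $n$.

Set $\kappa=\eta\,\omega^{3-2j}$, and let $\hat Y\succ0$ solve
$$A_K\hat Y+\hat YA_K^\top=-\big(I+e_1e_1^\top+\Gamma\kappa\,e_je_j^\top\big),$$
where $\eta,\Gamma>0$ are constants to be chosen. Put $\hat U=K\hat YK^\top$. By (C.4), there is $c=c(n)$ such that
$$\hat Y_{11}\le c\,(\kappa^{-1}+\omega+\Gamma\eta),\qquad\hat U\le c\kappa\,(1+\Gamma\eta\omega).$$
Take $\Gamma=4c$ and $\eta=1/(4c\Gamma)$. For all small $\omega$, we then have $\kappa\geq1$, $2\hat Y_{11}\le1$ and $2\hat U\le\Gamma\kappa$. Since
$$C_K\hat YC_K^\top\preceq2\hat Y_{11}\,e_1e_1^\top+2\hat U\,e_je_j^\top,$$
it follows that $\mathcal L_K\hat Y\preceq-I$. By Theorem 2.1, $K\in\mathcal K$ and $Y_K\preceq\hat Y$.

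Using (C.4) once more,
$$J(K)\le\hat U+\operatorname{Tr}\hat Y\lesssim\kappa+\omega^{2-2n}+\kappa\,\omega^{2j-2n-1}\lesssim\omega^{-(2n-2)}.$$
On the other hand, $\|K\|_F\ge k_1\ge\eta\,\omega^{-(2j-3)}$. Letting $\omega\downarrow0$ gives $\sigma\ge\tau$. Together with the upper bound, this proves $\sigma=\tau$. ∎
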